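# A Short Proof of the One-Bit Capacity Approximation for Five Partially Connected Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Chen, and Vishwanath determined, to within one bit per user, the capacity regions of five three-user real Gaussian interference channels with gains in $\{0,1\}$, equal power constraints, and arbitrary noise variances. We give a short, self-contained proof of their result with the same gap. One construction serves all five channels. Each transmitter uses a single i.i.d. codebook, and interference is aligned symbol by symbol on a one-dimensional grid. Nested lattice codes, rate splitting, and time sharing are not needed.

*Index Terms*: Interference channel, interference alignment, discrete Gaussian distribution, side information graph.

## I. Introduction

### A. Motivation

Independent Gaussian codebooks come within one bit of the capacity region of the two-user Gaussian interference channel [2]. With three users they can fall arbitrarily far short, because a receiver may need its two interferers to be aligned [3]. Partially connected networks are a natural place to study this effect at finite SNR.

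Kim, Chen, and Vishwanath [1] proved a one-bit approximation for five such networks. Their argument has a converse for each network and seven achievable schemes. Between them, the schemes use nested lattice codes, recovery of real sums of codewords, rate splitting, and repeated sub-messages. The gap is then estimated on cross-sections of the rate region.

In this paper, the seven schemes are replaced by one choice of scalar input distributions. One user, called the hub, sends a signal that is uniform on a short interval. The users that interfere with the hub send points near a grid whose spacing is the length of that interval. The hub's receiver removes them by reducing its output modulo the spacing. Each remaining receiver has only one interferer and uses an ordinary two-user decoder.

### B. Related Work

Theorems 1 and 2 below are due to [1]. Our contribution is the proof, and we use no result of [1].

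The closest earlier argument is the motivating example of Bresler, Parekh, and Tse [3, Sec. 2]. For a many-to-one channel with special gains, they align i.i.d. codebooks on a scalar grid and recover the desired signal by a modulo operation, losing 1.5 bits per real dimension. Their general scheme uses lattice codes. We keep the scalar idea and shape the grid, so that it reaches the one-bit gap for every noise profile of the five channels.

The other ingredients are also known.

- Placing part of a signal at the noise level of the receiver it disturbs is the rule of Etkin, Tse, and Wang [2], which [1] also uses.
- Sums of discrete and continuous inputs were studied for two users by Dytso, Tuninetti, and Devroye [4]. Smoothing a constellation with a uniform variable to evaluate its entropy goes back to Ozarow and Wyner [5]. The modulo channel is treated in [6].
- Discrete Gaussian shaping appears in [7], and Poisson summation is applied to entropy bounds in [8].
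- Our decoders are instances of simultaneous nonunique decoding [9].
- Our converse combines Sato's strong-interference argument [10] with the acyclic-set argument of index coding [11], [12].

Zhou and Yu [13] treat cyclic channels under weak or strong interference. The two cyclic channels considered here have mixed interference.

The appendices of [1] propose a shorter route for types 4 and 5, with three Gaussian layers decoded one after another. As written, that route does not cover the whole region, because the layer constraints also restrict the sum of all three rates. In the notation below, take $N_1=N_2=1$, $N_3=\sqrt P$, and $L=\frac12\log P$. Up to bounded terms, the three layers carry at most $3L/4$, $L/2$, and $0$ bits, while $(L/2,L/2,L/2)$ lies in the outer bound. This observation does not concern the schemes in the main text of [1].

### C. Main Results

The five real, memoryless channels are listed in Table I. Each transmitter has power constraint $P>0$. The noises $Z_k\sim\mathcal N(0,N_k)$ are independent of the inputs, and $0<N_1\le N_2\le N_3$. Messages are independent and uniform, and achievability means vanishing average error probability. The last column of the table is used in Section III.

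**Table I. The five channel types and their hubs**

| Type | $Y_1-Z_1$ | $Y_2-Z_2$ | $Y_3-Z_3$ | Hub $c$ |
|---|---|---|---|---|
| 1 | $X_1+X_2$ | $X_1+X_2+X_3$ | $X_2+X_3$ | 2 |
| 2 | $X_1+X_2+X_3$ | $X_1+X_2$ | $X_1+X_3$ | 1 |
| 3 | $X_1+X_3$ | $X_2+X_3$ | $X_1+X_2+X_3$ | 3 |
| 4 | $X_1+X_3$ | $X_1+X_2$ | $X_2+X_3$ | 2 |
| 5 | $X_1+X_2$ | $X_2+X_3$ | $X_1+X_3$ | 1 |

**Definition 1.** For $i\ne k$, user $k$ *hears* user $i$ if $X_i$ appears in $Y_k$. The *side information graph* on $\{1,2,3\}$ has an edge $i\to k$ exactly when $i\neq k$ and $k$ does not hear $i$. A set of users is *acyclic* if the subgraph it induces has no directed cycle. Two users are *linked* if at least one of them hears the other.

Every singleton and every linked pair is acyclic.

**Theorem 1 (outer bound).** *For each channel in Table I, an achievable triple $(R_1,R_2,R_3)$ satisfies*

$$
\sum_{j\in\mathcal K}R_j\le\frac12\log\left(1+\frac{|\mathcal K|P}{\min_{j\in\mathcal K}N_j}\right)\tag{1}
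$$

*for every nonempty acyclic set $\mathcal K$.*

**Theorem 2 (one-bit gap).** *For each channel in Table I, if a nonnegative triple $(R_1,R_2,R_3)$ satisfies all the inequalities (1), then*

$$
\big((R_1-1)^+,\ (R_2-1)^+,\ (R_3-1)^+\big)
$$

*is achievable.*

No lower bound on any SNR is assumed. The slightly sharper outer regions tabulated in [1] are contained in (1), so Theorem 2 applies to their points as well. We neither need nor rederive those refinements.

### D. Paper Organization and Notation

Section II proves Theorem 1. Section III establishes an inner bound for all five types and deduces Theorem 2. Section IV concludes. The Appendix proves the standard random coding lemma that we use.

Logarithms are base 2, and $x^+=\max\{x,0\}$. Boldface letters denote blocks of length $n$. We write $H$ for entropy and $h$ for differential entropy, and $[x]_\Delta$ for the representative of $x$ modulo $\Delta$ in $[-\Delta/2,\Delta/2)$. We use freely that adding an independent variable does not decrease $h$, and that a variable of variance $\sigma^2$ has $h\le\frac12\log(2\pi e\sigma^2)$.

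## II. Capacity Outer Bound

*Proof of Theorem 1.* Fix a sequence of codes with vanishing error probability and a nonempty acyclic set $\mathcal K$. Put $N=\min_{j\in\mathcal K}N_j$. Order $\mathcal K$ so that every edge between its members points forward. Then every other member that $j$ does not hear comes before $j$.

Consider an observer who sees

$$
\mathbf y=\sum_{j\in\mathcal K}\mathbf x_j+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,N\mathbf I),
$$

and estimates the messages of $\mathcal K$ in this order. To estimate message $j$, the observer starts from $\mathbf y$ and does the following.

1. It subtracts the codewords of the other members of $\mathcal K$ that $j$ does not hear, using its earlier estimates.
2. For each user outside $\mathcal K$ that $j$ hears, it adds the codeword of a fresh uniform message.
3. It adds independent Gaussian noise of variance $N_j-N$ and applies the decoder of receiver $j$.

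If the true messages are used in step 1, the decoder's input has the same joint law with message $j$ as $\mathbf y_j$ has. The probability that the observer's first mistake occurs at $j$ is therefore at most the error probability of receiver $j$. Hence the observer recovers all the messages $M_{\mathcal K}$ with probability tending to one.

The inputs are independent, so the coordinates of $\mathbf y$ have average variance at most $|\mathcal K|P+N$. Fano's inequality gives

$$
n\sum_{j\in\mathcal K}R_j-o(n)\le I(M_{\mathcal K};\mathbf y)=h(\mathbf y)-h(\mathbf z)\le\frac n2\log\left(1+\frac{|\mathcal K|P}{N}\right).\qquad\blacksquare
$$

## III. Inner Bound: All Channel Types

Given rates $r_1,r_2,r_3\ge0$, put $a_k=2^{2r_k}$. Call user $k$ *active* if $r_k>0$, and *idle* otherwise.

**Theorem 3.** *For each channel in Table I, the triple $(r_1,r_2,r_3)$ is achievable if*

$$
a_kN_k<P/3\quad\text{for every active user }k,\tag{2}
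$$

$$
a_ka_iN_k<2P/15\quad\text{for every linked pair of active users }k<i.\tag{3}
$$

### A. Preliminaries: Random Coding and a Shaped Grid

The first lemma says that a receiver may either treat interference as noise or decode jointly with one interferer.

**Lemma 1.** *Let $X_1,X_2,X_3$ be independent with $\mathbb E X_k^2<P$. The triple $(r_1,r_2,r_3)$ is achievable if every active user $k$ satisfies one of the following conditions:*

*(a) $r_k<I(X_k;Y_k)$;*

*(b) for some $i\ne k$, both $r_k<I(X_k;Y_k\mid X_i)$ and $r_k+r_i<I(X_k,X_i;Y_k)$.*

The proof is in the Appendix. The second lemma provides a distribution on a grid that has no shaping loss, however coarse the grid is.

**Lemma 2.** *For all $\Delta,Q>0$ there is a random variable $U$ on $\Delta\mathbb Z$, with mean zero and variance $Q$, that has the following property. If $V$ is independent of $U$ and uniform on an interval of length $w\le\Delta$, then*

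$$
h(U+V)\ge\frac12\log\left(2\pi eQ\,\frac{w^2}{\Delta^2}\right).
$$

*Proof.* For $\lambda>0$, let

$$
\Pr[U=m\Delta]=\frac{e^{-\lambda m^2}}{\Theta},\qquad \Theta=\sum_{m\in\mathbb Z}e^{-\lambda m^2}.
$$

The variance is continuous in $\lambda$. It tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $Q$. By Poisson summation,

$$
\Theta=\sqrt{\pi/\lambda}\,\sum_{m\in\mathbb Z}e^{-\pi^2m^2/\lambda}\ge\sqrt{\pi/\lambda}.
$$

Put $v=Q/\Delta^2$. Using $x\ge1+\ln x$ at $x=2\lambda v$, we obtain, in nats,

$$
H(U)=\lambda v+\ln\Theta\ge\frac{1+\ln(2\lambda v)}2+\frac12\ln\frac\pi\lambda=\frac12\ln(2\pi ev).
$$

The translates of the interval by $\Delta\mathbb Z$ do not overlap, so $h(U+V)=H(U)+\log w$. $\blacksquare$

### B. Achievable Scheme

We now prove Theorem 3. Let $c$ be the hub listed in Table I. We need two facts about the topology, both of which can be read from the table.

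- **(T1)** The hub is linked to both other users, and it hears every user $k<c$.
- **(T2)** Every user $k\ne c$ hears exactly one user $i$, called its *interferer*. Either $i=c$, or $i=3>k$ and the hub does not hear user 3.

Let $k\ne c$ be active, with interferer $i$. Then

$$
a_ka_iN_k<P/3\quad\text{if $i$ is idle or }i>k.\tag{4}
$$

This is (2) when $i$ is idle, and it follows from (3) otherwise. Throughout, put $Q=5P/6$.

**Idle hub.** If $c$ is idle, take $X_c=0$ and let the other two inputs be $\mathcal N(0,Q)$. By (T2), inequality (4) applies to every active user $k$. Thus

$$
I(X_k,X_i;Y_k)\ge I(X_k;Y_k\mid X_i)=\frac12\log\left(1+\frac Q{N_k}\right)>r_k+r_i,
$$

and condition (b) holds. From now on the hub is active.

**Inputs.** Put

$$
\Delta^2=36a_cN_c,\qquad\delta^2=6N_c,
$$

so that $\delta<\Delta$. Choose the following variables independently.

- The hub's input $X_c$ is uniform on $[-\Delta/2,\Delta/2)$. Its variance is $3a_cN_c$.
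- Each user $k$ that the hub hears has input $X_k=U_k+V_k$. Here $U_k$ is given by Lemma 2, and $V_k$ is uniform on $[-\delta/2,\delta/2)$, with variance $N_c/2$.
- The remaining user, if any, has input $\mathcal N(0,Q)$. This is user 3 in types 4 and 5.

These choices also apply to idle users, whose codebooks contain a single word. By (2), both $3a_cN_c$ and $Q+N_c/2$ are less than $P$, so the power condition of Lemma 1 holds.

For every $k\ne c$,

$$
h(X_k+X_c)\ge\tfrac12\log(2\pi eQ)\qquad\text{and}\qquad h(Y_k)\ge\tfrac12\log(2\pi eQ).\tag{5}
$$

For the first inequality, either $X_k$ is Gaussian with variance $Q$, or Lemma 2 applies to $U_k+X_c$ with $w=\Delta$. For the second, (T2) shows that $Y_k$ has either $X_k+X_c$ or the Gaussian $X_3$ as an independent summand.

**Step 1: the hub's receiver.** Reduction modulo $\Delta$ removes every $U_k$:

$$
[Y_c]_\Delta=[X_c+W]_\Delta,\qquad W=Z_c+\sum_{k\text{ heard by }c}V_k.
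$$

The left side is uniform on an interval of length $\Delta$. The sum has at most two terms, so $W$ has variance at most $2N_c$. Also $h([W]_\Delta)\le h(W)$, because the density of $[W]_\Delta$ at $[x]_\Delta$ is at least the density of $W$ at $x$. Therefore

$$
I(X_c;Y_c)\ge\log\Delta-h([W]_\Delta)\ge\frac12\log\frac{36a_cN_c}{4\pi eN_c}=\frac12\log\frac{9a_c}{\pi e}>r_c,
$$

since $\pi e<9$. The hub satisfies condition (a).

**Step 2: individual rates of the other users.** We claim that every active user $k\ne c$ satisfies

$$
r_k<I(X_k;X_k+Z_k).\tag{6}
$$

By (T1), inequality (3) applies to the pair formed by $k$ and $c$.

If $k<c$, the hub hears $k$, so $X_k=U_k+V_k$. Lemma 2 with $w=\delta$ gives

$$
I(X_k;X_k+Z_k)\ge h(X_k)-h(Z_k)\ge\frac12\log\frac{Q}{6a_cN_k}>r_k.
$$

The last inequality holds because $6a_ka_cN_k<4P/5<Q$ by (3).

If $k>c$, then (5) gives the stronger bound

$$
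\begin{aligned}
I(X_k;X_k+X_c+Z_k)&=h(X_k+X_c+Z_k)-h(X_c+Z_k)\\
&\ge\frac12\log\frac{Q}{N_k+3a_cN_c}>r_k.
\end{aligned}\tag{7}
$$

The last inequality holds because $a_kN_k+3a_ka_cN_c<P/3+2P/5<Q$ by (2) and (3). Data processing now yields (6).

**Step 3: the other receivers.** Let $k\ne c$ be active, with interferer $i$.

If $i<k$, then $i=c$ by (T2), and (7) is condition (a).

If $i>k$, then (6) says that $r_k<I(X_k;Y_k\mid X_i)$. Moreover, (5) and (4) give

$$
I(X_k,X_i;Y_k)=h(Y_k)-h(Z_k)\ge\frac12\log\frac Q{N_k}>r_k+r_i.
$$

This is condition (b).

Every active user satisfies (a) or (b), so Lemma 1 proves Theorem 3. $\blacksquare$

### C. The Gap

*Proof of Theorem 2.* Put $r_k=(R_k-1)^+$. An active user has $a_k>1$ and $2^{2R_k}=4a_k$. Applying (1) to the singleton $\{k\}$ gives

$$
3a_k<4a_k-1\le P/N_k.
$$

Applying (1) to a linked pair of active users $k<i$ gives

$$
15a_ka_i<16a_ka_i-1\le2P/N_k.
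$$

These are (2) and (3), so Theorem 3 applies. $\blacksquare$

## IV. Conclusion

The one-bit approximation of [1] follows from one simulation argument for the converse and one family of scalar inputs for achievability. Alignment is needed only at the hub's receiver, where a scalar modulo operation provides it. The proof relies on the equal gains with which the interferers reach that receiver, and on each other receiver having a single interferer. It does not address general gains or fully connected networks.

## Appendix: Proof of Lemma 1

For each user $k$, draw $\lceil2^{nr_k}\rceil$ codewords with i.i.d. entries distributed as $X_k$, independently across codewords and users. Let $p$ denote the conditional and marginal densities of $Y_k$ under the given input distributions. These densities exist, and the mutual informations are finite, because the noise is Gaussian and the inputs have finite power. Choose $\epsilon>0$ smaller than the slack in every assumed rate inequality.

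Under (b), receiver $k$ accepts a pair of codewords $(\mathbf x_k,\mathbf x_i)$ if

$$
A=\prod_{t=1}^n\frac{p(y_t\mid x_{kt},x_{it})}{p(y_t\mid x_{it})}>2^{n(r_k+\epsilon)}
\quad\text{and}\quad
B=\prod_{t=1}^n\frac{p(y_t\mid x_{kt},x_{it})}{p(y_t)}>2^{n(r_k+r_i+\epsilon)}.
$$

It outputs the message of user $k$ from any accepted pair. By the law of large numbers, the transmitted pair is accepted with probability tending to one.

A pair with the wrong message for $k$ and the right message for $i$ has $\mathbb EA=1$, since $\mathbf x_k$ is independent of $(\mathbf x_i,\mathbf y_k)$. A pair with both messages wrong is independent of $\mathbf y_k$, so $\mathbb EB=1$. By Markov's inequality and the union bound, the probability of accepting some pair with the wrong message for $k$ is $O(2^{-n\epsilon})$.

Under (a), the same argument applies with the single test

$$
\prod_{t=1}^n\frac{p(y_t\mid x_{kt})}{p(y_t)}>2^{n(r_k+\epsilon)}.
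$$

Idle receivers have nothing to decode.

Finally, let each transmitter send the zero vector in place of any codeword whose energy exceeds $nP$. Since $\mathbb EX_k^2<P$, this affects the transmission with probability tending to zero. The total error probability, averaged over the codebooks, therefore tends to zero, and so it does for some deterministic sequence of codebooks. $\blacksquare$
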